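\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{coro}[theorem]{\bf Corollary}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf Existence of Regular Extensions of Dirichlet Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regular extension of a regular Dirichlet form is another regular Dirichlet form that has a larger domain and the same energy on the smaller one. We settle the existence problem for such extensions on an arbitrary state space. A regular symmetric Dirichlet form has no proper regular extension if and only if its domain contains every compactly supported continuous function of finite jump energy. This can happen only when its strongly local part vanishes. When that part does not vanish, we construct a one-parameter family of proper regular extensions that inherit irreducibility, recurrence and transience. The method is to extend the form by means of a randomly translated singular measure. Examples include L\'evy processes, diffusions on manifolds and fractals, and jump processes on totally disconnected spaces.
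\end{abstract}

\noindent{\bf Keywords}: Dirichlet forms, regular Dirichlet extensions, operator-valued reproducing kernels, refinement, singular measures, L\'evy processes.

\section{Introduction}

A symmetric Markov process is often specified through its energy. One writes down a quadratic form on a class of continuous test functions and closes it. If the closure is a regular Dirichlet form, Fukushima's theorem supplies a Hunt process \cite{FOT}. The energy of a uniformly dense class of test functions need not determine the process, however. A second regular Dirichlet form may agree with the first on its whole domain and yet have a larger domain. The second form is then called a {\it regular extension} of the first, and the first a {\it regular subspace} of the second.

Most of what is known about this relation concerns the real line. Fang, Fukushima and Ying \cite{FFY} found the regular subspaces of one-dimensional Brownian motion. Its irreducible regular extensions were determined in \cite{FHY}, all its regular extensions in \cite{LY2}, and those of general one-dimensional diffusions in \cite{LSY}. These results rest on scale functions. Further examples can be derived from them by taking products \cite{LY1} or traces \cite{LY2}. On a general state space, Li and Ying \cite{LY1} proved that the two forms have the same jump and killing measures. Qian, Ying and Zheng \cite{QYZ} list three basic questions in the subject. The first asks whether a given regular Dirichlet form has proper regular subspaces or extensions, and they answer it for subspaces of symmetric stable processes on the line. For extensions we know of no general criterion, and of no answer even for Brownian motion on the Sierpi\'nski carpet.

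Our aim is to answer the question about extensions for every regular symmetric Dirichlet form. By the theorem of Li and Ying, the functions in a regular extension have finite jump energy. So there is no proper extension if the domain already contains all compactly supported continuous functions of finite jump energy. Theorem \ref{existence} shows that this is the only obstruction, and that it never occurs when the strongly local part is nonzero. The extensions produced by its proof may be reducible. Theorem \ref{preservation} shows that a form with nonzero strongly local part also has proper regular extensions that inherit irreducibility, recurrence and transience. Neither theorem assumes anything about the geometry of the state space or the absolute continuity of the measures involved.

Our construction resembles one of Xu, Zhang and Zhang \cite{XZZ}. They call an operator-valued reproducing kernel a {\it refinement} of another if its Hilbert space contains that of the other isometrically. For kernels given by integrating fixed features against a measure, they show under a density condition that one obtains a refinement exactly by adding a singular measure \cite[Theorem 4.1]{XZZ}. For the kernel
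$$
\min(x,y)=\int_0^\infty 1_{\{x>t\}}1_{\{y>t\}}\,dt,\ \ x,y>0,
$$
this recipe gives the scale functions of the one-dimensional theory. We replace the coordinate $x$ by a function on the state space and put the singular measure on its levels. Two difficulties arise. The jumps across the chosen levels may have infinite energy, which we avoid by making the measure barely singular. Moreover, nothing is known about an individual level set. We therefore translate the measure at random, so that its mean is Lebesgue measure. Two ingredients are classical. Composing a Cantor function with a coordinate is a standard source of non-removable sets for Sobolev functions, and the auxiliary form in Section 3 is a variant of the reflected Dirichlet space \cite[Chapter 6]{CF}.

Section 2 identifies extensions with refinements and collects the facts we use. Section 3 proves the existence criterion. In Section 4 we derive an integral representation along level sets and use it to build extensions that keep the global properties of the form. Section 5 contains examples, and Section 6 records what remains open.

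\section{Refinement of Resolvent Kernels}

Let $E$ be a locally compact separable metric space and $m$ a Radon measure on $E$ with full support. All functions are real-valued. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(m)$. For a bilinear form $\cQ$ we set $\cQ(f):=\cQ(f,f)$ and $\cQ_1:=\cQ+(\cdot,\cdot)$.

Throughout, $(\cE,\cF)$ is a symmetric Dirichlet form on $L^2(m)$, and $\cF$ carries the inner product $\cE_1$. We assume that the form is {\it regular}, that is, $\cC:=\cF\cap C_c(E)$ is dense in $\cF$ and uniformly dense in $C_c(E)$. A {\it regular extension} is a regular Dirichlet form $(\cE',\cF')$ on $L^2(m)$ with $\cF\subseteq\cF'$ and $\cE'=\cE$ on $\cF$. It is {\it proper} if $\cF'\ne\cF$.

Let $G_\alpha$, $\alpha>0$, be the resolvent of the form and $G:=G_1$. Then $G$ maps $L^2(m)$ boundedly onto a dense subspace of $\cF$, and
\begin{equation}\label{reproducing}
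(\rho,f)=\cE_1(G\rho,f)\ \mbox{ for all }\rho\in L^2(m),\ f\in\cF.
\end{equation}
Thus $G$ is an operator-valued reproducing kernel on a one-point input space, with output space $L^2(m)$, and its reproducing kernel Hilbert space $\cH_G$ is $\cF$. Write $\cH_G\preceq\cH_{G'}$ for isometric inclusion. A Dirichlet form with resolvent $G'$ extends $(\cE,\cF)$ exactly when $\cH_G\preceq\cH_{G'}$. The following is \cite[Proposition 3.1]{XZZ}. It goes back to the theorem on sums of kernels \cite{Aronszajn} and holds equally over the real field.

\begin{prop}\label{refinement}
We have $\cH_G\preceq\cH_{G'}$ exactly when $G'-G$ is positive and $\cH_G\cap\cH_{G'-G}=\{0\}$. In that case $\cH_{G'}$ is the orthogonal sum of $\cH_G$ and $\cH_{G'-G}$.
\end{prop}

Refinements of $G$ are therefore plentiful unless $\cF=L^2(m)$. The problem is to find one that is Markovian and regular. We shall need the following facts, of which the first three are in \cite[Sections 1.4, 3.2 and 4.5]{FOT}. Elements of $\cF$ are represented by quasi-continuous Borel versions, and $\delta f(x,y):=f(x)-f(y)$.

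\begin{description}
\item[(F1)] If $g_1,\ldots,g_n\in\cC$ and $F$ is locally Lipschitz with $F(0)=0$, then $F(g_1,\ldots,g_n)\in\cC$. If $A$ is a compact subset of an open set $U$, then some $\chi\in\cC$ with $0\le\chi\le1$ equals $1$ on $A$ and has support in $U$.

\item[(F2)] The Beurling--Deny formula holds for $f,g\in\cF$:
$$
\cE(f,g)=\Gamma(f,g)(E)+\cJ(f,g),\qquad \cJ(f,g):=\int\delta f\,\delta g\,dJ+\int fg\,dk.
$$
The jump measure $J$ is a symmetric Radon measure on $E\times E$ off the diagonal, and the killing measure $k$ is a Radon measure on $E$. The strongly local part is given by a symmetric bilinear map $\Gamma$ into the finite signed measures on $E$, with $\Gamma(f):=\Gamma(f,f)\ge0$. In particular, $|\Gamma(f,g)(A)|^2\le\Gamma(f)(A)\,\Gamma(g)(A)$ for Borel sets $A$.

\item[(F3)] The measure $\Gamma(f)$ vanishes on any open set on which $f$ is constant. For $g=(g_1,\ldots,g_n)\in\cC^n$, $w\in\cF$, and $F\in C^1(\bR^n)$ with $F(0)=0$,
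$$
\Gamma(F(g),w)=\sum_{i=1}^n\partial_iF(g)\,\Gamma(g_i,w).
$$

\item[(F4)] For $u\in\cC$, the image of $\Gamma(u)$ under $u$ is absolutely continuous with respect to Lebesgue measure. This is the energy image density theorem of Bouleau and Hirsch \cite{BH}; see \cite[Theorem 4.3.8]{CF}.

\item[(F5)] Every regular extension has jump measure $J$ and killing measure $k$ \cite[Theorem 2.1]{LY1}.
\end{description}

We use the notation $\cJ(f,g)$ for any Borel functions for which the two integrals converge absolutely. By a {\it contraction} we mean a function $\phi\in C^1(\bR)$ with $\phi(0)=0$ and $0\le\phi'\le1$. Both of our constructions will be checked against the following standard test.

\begin{lemma}\label{closure}
Let $\cD$ be a linear subspace of $C_c(E)$ that is uniformly dense in $C_c(E)$ and dense in $L^2(m)$. Let $\cQ$ be a nonnegative symmetric bilinear form on $\cD$ such that
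\begin{description}
\item[(1)] $\phi(f)\in\cD$ and $\cQ(\phi(f))\le\cQ(f)$ for every $f\in\cD$ and every contraction $\phi$;
\item[(2)] $\cQ(f)\le\liminf_n\cQ(f_n)$ whenever $f,f_n\in\cD$, $\|f_n-f\|\to0$, and $\sup_n(\|f_n\|_\infty+\cQ(f_n))<\infty$.
\end{description}
Then $(\cQ,\cD)$ is closable, and its closure is a regular Dirichlet form.
\end{lemma}
\begin{proof}
Let $f,f_n\in\cD$ with $\|f_n-f\|\to0$. We claim that $\cQ(f)\le\liminf_n\cQ(f_n)$ with no boundedness assumption. We may assume that the lower limit is finite and pass to a subsequence that attains it. Choose a bounded contraction $\phi$ that is the identity on the range of $f$. Applying (2) to $\phi(f_n)$ and using (1) proves the claim.

If now $f_n$ is $\cQ$-Cauchy and $\|f_n\|\to0$, the claim gives $\cQ(f_n)\le\liminf_j\cQ(f_n-f_j)$, which tends to $0$. So $\cQ$ is closable. It is Markovian by (1), and hence so is its closure \cite[Theorem 3.1.1]{FOT}. Regularity follows from the assumptions on $\cD$.
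\end{proof}

\section{General Characterization}

Call a Borel set $A\subseteq E$ {\it negligible} if
$$
m(A)=k(A)=J(A\times E)=0\ \mbox{ and }\ \Gamma(f)(A)=0\mbox{ for all }f\in\cF.
$$
There is a finite measure $\lambda$ on $E$ whose null sets are negligible. To obtain one, replace $m$, $k$ and $J$ by equivalent finite measures, and add the first two, a marginal of the third, and a convergent positive combination of the $\Gamma(f_n)$ for a dense sequence $f_n$ in $\cF$.

Our first construction allows functions to vary freely across a compact negligible set $Y$. Suppose that $f\in C_c(E)$ agrees, near each point of $E\setminus Y$, with some element of $\cC$. By (F3), these local representatives define a measure $\Gamma(f)$ on $E\setminus Y$. Let $\cC^Y$ be the space of all such $f$ for which
$$
\cE^Y(f):=\Gamma(f)(E\setminus Y)+\cJ(f)<\infty.
$$
By (F3) and the identity $\delta(fg)(x,y)=f(x)\delta g(x,y)+g(y)\delta f(x,y)$, the space $\cC^Y$ is an algebra and
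\begin{equation}\label{product}
\cE^Y(fg)\le2\|f\|_\infty^2\,\cE^Y(g)+2\|g\|_\infty^2\,\cE^Y(f),\ \ f,g\in\cC^Y.
\end{equation}

\begin{lemma}\label{wall}
For every compact negligible set $Y$, the form $(\cE^Y,\cC^Y)$ is closable. Its closure $(\cE^Y,\cF^Y)$ is a regular extension of $(\cE,\cF)$.
\end{lemma}
\begin{proof}
We have $\cC\subseteq\cC^Y$, and $\cE^Y=\cE$ on $\cC$ because $Y$ is negligible. Condition (1) of Lemma \ref{closure} follows from (F1) and (F3). It remains to check condition (2), so let $f,f_n\in\cC^Y$ be as in that condition.

Let $U$ be an open set whose closure is a compact subset of $E\setminus Y$, and put
$$
p_U(g)^2:=\Gamma(g)(U)+\int_{U\times U}(\delta g)^2dJ+\int_Ug^2dk.
$$
This defines a continuous seminorm on $\cF$. It also makes sense on $\cC^Y$, where it depends only on the restriction of $g$ to $U$. Choose $\chi\in\cC$ equal to $1$ on $U$ and supported in $E\setminus Y$. A finite partition of unity on $\supp\chi$, available by (F1), shows that $\chi f$ and $\chi f_n$ lie in $\cC$. By (\ref{product}) the sequence $\chi f_n$ is bounded in $\cF$. It converges to $\chi f$ in $L^2(m)$, and therefore weakly in $\cF$. Hence
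$$
p_U(f)^2=p_U(\chi f)^2\le\liminf_np_U(\chi f_n)^2\le\liminf_n\cE^Y(f_n).
$$
As $U$ increases to $E\setminus Y$, the left side increases to $\cE^Y(f)$, since $k(Y)=J(Y\times E)=0$ and $J$ is symmetric.
\end{proof}

We must now find a set $Y$ for which this extension is proper. Set
$$
\cC_J:=\Bigl\{u\in C_c(E):\int(\delta u)^2dJ<\infty\Bigr\},
$$
so that $\cC\subseteq\cC_J$. The next lemma provides a singular function that can be composed with a given $u\in\cC_J$ without leaving $\cC_J$.

\begin{lemma}\label{staircase}
Let $u\in\cC_J$. There exist a continuous nondecreasing function $s$ on $\bR$, a closed set $\Sigma\subseteq\bR$ of Lebesgue measure zero, and $H\in L^2(J)$ with the following properties. The function $s$ is locally constant off $\Sigma$, it satisfies $s(t+1)=s(t)+1$, and
\begin{equation}\label{domination}
|s(u(x)+\theta)-s(u(y)+\theta)|\le H(x,y)\ \mbox{ for all }x,y\in E,\ \theta\in\bR.
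\end{equation}
\end{lemma}
\begin{proof}
By dominated convergence we can choose positive integers $n_j$ with $n_{j+1}\ge n_j+2$ and
$$
\int_{\{|\delta u|\le2^{-n_j}\}}(\delta u)^2dJ\le8^{-j},\ \ j\ge1.
$$
Consider the random number $\sum_{n\ge1}\varepsilon_n2^{-n}$, where $\varepsilon_n=0$ if $n$ is one of the $n_j$, and the other digits are independent and uniform on $\{0,1\}$. Its law has no atoms, since infinitely many digits are free. Its support has Lebesgue measure at most $2^{-j}$ for every $j$. Let $\sigma$ be the $1$-periodic extension of this law, $\Sigma$ the support of $\sigma$, and $s$ a distribution function of $\sigma$.

For $r>0$ let $N(r)$ be the number of indices $j$ with $r\le2^{-n_j}$. Suppose that $2^{-n-1}<r\le2^{-n}$ with $n\ge0$. Then exactly $N(r)$ of the first $n$ digits are fixed, so a dyadic interval of length $2^{-n}$ has mass at most $2^{N(r)-n}$. Two such intervals cover any interval of length $r$. Hence
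$$
s(t+r)-s(t)\le4r\,2^{N(r)},\ \ t\in\bR.
$$
This also holds for $r>1$, where the left side is at most $r+1$. So (\ref{domination}) holds with $H:=4|\delta u|\,2^{N(|\delta u|)}$, taken to be $0$ where $\delta u=0$. Splitting the integral according to the value of $N(|\delta u|)$ gives
$$
\int H^2dJ\le16\int(\delta u)^2dJ+16\sum_{j\ge1}4^j8^{-j}<\infty.
$$
\end{proof}

Given $u$, $s$ and $\Sigma$ as in the lemma, we define for $\theta\in[0,1]$
\begin{equation}\label{translates}
s_\theta(t):=s(t+\theta)-s(\theta),\quad v_\theta:=s_\theta\circ u,\quad Y_\theta:=\{x\in\supp u:u(x)+\theta\in\Sigma\}.
\end{equation}
The set $Y_\theta$ is compact. The function $v_\theta$ belongs to $\cC_J$, vanishes off $\supp u$, and is locally constant off $Y_\theta$. Since $s(t)-t$ has period $1$,
\begin{equation}\label{average}
\int_0^1v_\theta(x)\,d\theta=u(x),\ \ x\in E.
\end{equation}

\begin{lemma}\label{averaging}
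Let $u\in\cC_J$. For almost every $\theta$, the set $Y_\theta$ is negligible and $v_\theta\in\cC^{Y_\theta}$. If $v_\theta\in\cF$ for almost every $\theta$, then $u\in\cF$ and $\Gamma(u)=0$.
\end{lemma}
\begin{proof}
Since $\Sigma$ is a null set, Fubini's theorem gives $\int_0^1\lambda(Y_\theta)\,d\theta=0$. By (F1), a constant agrees locally with an element of $\cC$. The first assertion follows.

Call $\theta$ good if $Y_\theta$ is negligible and $v_\theta\in\cF$, and suppose that almost every $\theta$ is good. For good $\theta$, the measure $\Gamma(v_\theta)$ vanishes on $Y_\theta$ by negligibility and off $Y_\theta$ by (F3). Choose good points $\theta_{n,i}\in(\frac{i-1}n,\frac in)$ and set
$$
u_n:=\frac1n\sum_{i=1}^nv_{\theta_{n,i}}.
$$
Then $u_n\in\cC$, and $\Gamma(u_n)=\Gamma(u_n-u_l)=0$ for all $n,l$. The $u_n$ are Riemann sums for (\ref{average}), so they converge to $u$ pointwise. They are uniformly bounded, vanish off $\supp u$, and satisfy $|\delta u_n|\le H$. Dominated convergence yields $\cJ_1(u_n-u)\to0$. As $\cE_1(u_n-u_l)=\cJ_1(u_n-u_l)$, the sequence converges in $\cF$. Its limit is $u$, and $\Gamma(u)=0$.
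\end{proof}

The existence problem can now be answered.

\begin{theorem}\label{existence}
For a regular Dirichlet form $(\cE,\cF)$, the following are equivalent:
\begin{description}
\item[(1)] it has no proper regular extension;
\item[(2)] $\cC^Y=\cC$ for every compact negligible set $Y$;
\item[(3)] every $u\in C_c(E)$ with $\int(\delta u)^2dJ<\infty$ belongs to $\cF$.
\end{description}
If these conditions hold, then the strongly local part of $\cE$ is zero.
\end{theorem}
\begin{proof}
By Lemma \ref{wall}, (1) implies (2). Assume (2) and let $u\in\cC_J$. The first assertion of Lemma \ref{averaging} gives $v_\theta\in\cC$ for almost every $\theta$. The second then gives $u\in\cF$ and $\Gamma(u)=0$. This proves (3). It also proves that $\Gamma=0$, because $\cC\subseteq\cC_J$ and $\cC$ is dense in $\cF$.

Assume (3) and let $(\cE',\cF')$ be a regular extension. By (F5), $\cF'\cap C_c(E)\subseteq\cC_J\subseteq\cF$. Thus $\cF$ is both dense and closed in $\cF'$, and (1) follows.
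\end{proof}

Call a regular extension {\it maximal} if it has no proper regular extension of its own. The theorem tells us when the process of extending a form can come to an end.

\begin{coro}\label{maximal}
The form $(\cE,\cF)$ has a maximal regular extension if and only if $\Gamma=0$ and $(\cJ,\cC_J)$ is closable on $L^2(m)$. The closure of $(\cJ,\cC_J)$ is then the only maximal regular extension.
\end{coro}
\begin{proof}
Let $(\cE',\cF')$ be maximal. By (F5) and Theorem \ref{existence}, $\cF'\cap C_c(E)=\cC_J$ and $\cE'=\cJ$ on this space. Hence $(\cJ,\cC_J)$ is closable with closure $(\cE',\cF')$. Also $\cE=\cJ$ on $\cC$, so $\Gamma=0$. Conversely, under the two conditions the closure of $(\cJ,\cC_J)$ is a regular extension of $(\cE,\cF)$. It has jump measure $J$ by (F5), so it satisfies condition (3) of Theorem \ref{existence}.
\end{proof}

By Fatou's lemma, $(\cJ,\cC_J)$ is closable whenever $k$ and $J(\cdot\times E)$ are absolutely continuous with respect to $m$.

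\section{Integral Representations}

For a diffusion, the function $v_\theta$ has zero energy in the extension $\cF^{Y_\theta}$, so the set $Y_\theta$ acts as an impenetrable barrier. In this section we make the barrier permeable by placing a singular energy measure on it. We assume throughout that $\Gamma\ne0$.

\subsection{A reproducing formula along level sets}

By regularity, $\Gamma(f)\ne0$ for some $f\in\cC$. Passing to the positive or negative part of $f$ and scaling, we fix $u\in\cC$ with $0\le u\le1$ and $\gamma:=\Gamma(u)\ne0$. By (F4) and the disintegration theorem, there is a Borel family of finite measures $\gamma_t$, $0<t<1$, such that $\gamma_t$ is carried by $\{u=t\}$ and
$$
\gamma=\int_0^1\gamma_t\,dt.
$$
For $\rho\in L^2(m)$, the Cauchy--Schwarz inequality in (F2) gives a Borel function $\beta_\rho$, which we fix, such that
\begin{equation}\label{beta}
\Gamma(G\rho,u)=\beta_\rho\,\gamma,\qquad\int\beta_\rho^2\,d\gamma\le\cE(G\rho).
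\end{equation}

We first extend (\ref{reproducing}) to functions of $u$ that need not be absolutely continuous.

\begin{lemma}\label{levels}
Let $\rho\in L^2(m)$, $w:=G\rho$ and $g\in\cC$. There is a Lebesgue integrable Borel function $M:(0,1)\to[0,\infty]$ with the following property. If $\tau$ is a finite signed measure on $(0,1)$ with $\int M\,d|\tau|<\infty$, and $\varphi(r):=\tau((0,r))$, then
\begin{equation}\label{levelformula}
(\rho-w,g\varphi(u))-\int\varphi(u)\,d\Gamma(w,g)-\cJ(w,g\varphi(u))=\int\Bigl(\int g\beta_\rho\,d\gamma_t\Bigr)d\tau(t).
\end{equation}
\end{lemma}
\begin{proof}
Put $g_t:=g1_{\{u>t\}}$ and $M_0(t):=\int|\delta w|\,|\delta g_t|\,dJ$. We have
$$
|\delta g_t|\le|\delta g|+\|g\|_\infty|\delta1_{\{u>t\}}|\quad\mbox{and}\quad\int_0^1|\delta1_{\{u>t\}}|\,dt=|\delta u|.
$$
As $\delta w$, $\delta g$ and $\delta u$ lie in $L^2(J)$, the function $M_0$ is integrable. Where $M_0(t)<\infty$, define
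$$
L(t):=(\rho-w,g_t)-\Gamma(w,g)(\{u>t\})-\cJ(w,g_t).
$$
Then $|L|$ is bounded by $M_0$ plus a constant. Since $\varphi(u)=\int1_{\{u>t\}}\,d\tau(t)$, Fubini's theorem shows that the left side of (\ref{levelformula}) equals $\int L\,d\tau$ whenever $\int M_0\,d|\tau|<\infty$.

Take first $d\tau=\varphi'\,dt$, where $\varphi\in C^1(\bR)$ and $\varphi(0)=0$. Then $g\varphi(u)\in\cC$, and $(\rho-w,g\varphi(u))=\cE(w,g\varphi(u))$ by (\ref{reproducing}). By (F2) and (F3),
$$
\int_0^1L\varphi'\,dt=\int g\varphi'(u)\,d\Gamma(w,u)=\int_0^1\varphi'(t)\Bigl(\int g\beta_\rho\,d\gamma_t\Bigr)dt.
$$
Here $\varphi'$ is an arbitrary continuous function. Hence $L(t)=\int g\beta_\rho\,d\gamma_t$ for all $t$ outside a Borel null set. Let $M:=\infty$ on that set, and $M(t):=M_0(t)+\int|g\beta_\rho|\,d\gamma_t$ elsewhere. If $\int M\,d|\tau|<\infty$, then $\tau$ does not charge the null set, and (\ref{levelformula}) follows.
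\end{proof}

Apply Lemma \ref{staircase} to $u$ and keep the notation (\ref{translates}). Let $\sigma_\theta$ be the Stieltjes measure of $s_\theta$ on $(0,1)$, and set
$$
\mu_\theta:=\int\gamma_t\,d\sigma_\theta(t).
$$
This measure is carried by $Y_\theta$. Since $\int_0^1s_\theta(t)\,d\theta=t$, we have the identities of measures
\begin{equation}\label{mean}
\int_0^1\sigma_\theta\,d\theta=dt,\qquad\int_0^1\mu_\theta\,d\theta=\gamma.
\end{equation}
Thus almost every $\mu_\theta$ is singular to all the measures $\Gamma(f)$, although the mean of the $\mu_\theta$ is $\Gamma(u)$.

Fix a countable dense subset $\cR$ of $L^2(m)$. Fix also a countable set $\cC_0\subseteq\cC$ that is closed under products, dense in $\cF$, uniformly dense in $C_c(E)$, and contains a function $\chi$ equal to $1$ on $\supp u$. Let $\cP_\theta$ be the linear space of all pairs
\begin{equation}\label{pairs}
(f,\eta)=\bigl(F(g_1,\ldots,g_n,v_\theta),\ \partial_{n+1}F(g_1,\ldots,g_n,v_\theta)\bigr),
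\end{equation}
where $n\ge1$, $g_i\in\cC_0$, $F\in C^1(\bR^{n+1})$ and $F(0)=0$. Together with $(f,\eta)$, it contains $(gf,g\eta)$ for $g\in\cC_0$, and $(\phi(f),\phi'(f)\eta)$ for every contraction $\phi$.

\begin{lemma}\label{green}
For almost every $\theta\in[0,1]$ the following hold:
\begin{description}
\item[(1)] $Y_\theta$ is negligible, $\mu_\theta$ is finite, and $\beta_\rho\in L^2(\mu_\theta)$ for all $\rho\in\cR$;
\item[(2)] the functions $g\beta_\rho$, with $g\in\cC_0$ and $\rho\in\cR$, span a dense subspace of $L^2(\mu_\theta)$;
\item[(3)] if $(f,\eta)\in\cP_\theta$, then $f\in\cC^{Y_\theta}$ and
\begin{equation}\label{greenformula}
(\rho,f)=\cE^{Y_\theta}_1(G\rho,f)+\int\eta\,\beta_\rho\,d\mu_\theta,\ \ \rho\in\cR.
\end{equation}
\end{description}
\end{lemma}
\begin{proof}
Assertion (1) follows from Lemma \ref{averaging}, (\ref{beta}) and (\ref{mean}).

Let $Z$ be the set where $\beta_\rho=0$ for all $\rho\in\cR$. Then $\Gamma(w,u)(Z)=0$ for $w\in G\cR$, and by density for all $w\in\cF$. Taking $w=u$ gives $\gamma(Z)=0$. By (\ref{mean}), $\mu_\theta(Z)=0$ for almost every $\theta$. Suppose that this and (1) hold, and that $\zeta\in L^2(\mu_\theta)$ is orthogonal to all $g\beta_\rho$. Each finite signed measure $\zeta\beta_\rho\,\mu_\theta$ annihilates $\cC_0$ and is therefore zero. So $\zeta=0$ almost everywhere off $Z$, which proves (2).

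Lemma \ref{levels} gives a function $M$ for each of the countably many $(\rho,g)\in\cR\times\cC_0$. By (\ref{mean}), for almost every $\theta$ all of them are $\sigma_\theta$-integrable. Fix such a $\theta$ satisfying (1), and write $Y$, $v$, $\mu$ for $Y_\theta$, $v_\theta$, $\mu_\theta$.

Let $f$ be as in (\ref{pairs}). Since $v$ is locally constant off $Y$, the function $f$ agrees locally off $Y$ with elements of $\cC$, and the chain rule applies there with $v$ treated as a constant. Let $B$ be a closed cube centered at $0$ that contains the range of $(g_1,\ldots,g_n,v)$. The chain rule and the mean value theorem give
\begin{equation}\label{c1bound}
\cE_1^Y(f)\le\sup_B|\nabla F|^2\Bigl(\sum_{i=1}^n\cE_1(g_i)+\cJ_1(v)\Bigr).
\end{equation}
Thus $f\in\cC^Y$. By (\ref{c1bound}), both sides of (\ref{greenformula}) are continuous in $F$ for the $C^1$ norm on $B$. Polynomials are dense for this norm, so it is enough to treat nonconstant monomials. As $\chi=1$ on $\supp u$, which contains $Y$ and $\supp v$, these reduce to
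$$
f=gv^p,\qquad\eta=p\,gv^{p-1},\qquad g\in\cC_0,\ p\ge0.
$$
For $p=0$ we have $\eta=0$, and (\ref{greenformula}) is (\ref{reproducing}). Let $p\ge1$. The identity
$$
\cE^Y(w,gv^p)=\int v^p\,d\Gamma(w,g)+\cJ(w,gv^p)
$$
holds for $w\in\cC$, and by continuity for all $w\in\cF$. Apply Lemma \ref{levels} with $\tau:=p\,s_\theta^{p-1}\sigma_\theta$. Since $s_\theta$ is continuous and $s_\theta(0)=0$, we have $\varphi=s_\theta^p$ on $[0,1]$, so $\varphi(u)=v^p$. The left side of (\ref{levelformula}) is therefore $(\rho,f)-\cE_1^Y(G\rho,f)$. The right side is $\int\eta\beta_\rho\,d\mu$, because $v=s_\theta(t)$ on $\{u=t\}$. This proves (3).
\end{proof}

\subsection{Refinement by a singular measure}

Fix $\theta$ as in Lemma \ref{green} and drop it from the notation. Let $\cD$ be the space of first components of the pairs in $\cP$.

\begin{lemma}\label{derivative}
If $(f,\eta)\in\cP$, then $Df:=\eta$ is determined by $f$ as an element of $L^2(\mu)$. For every $a>0$, the form
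\begin{equation}\label{refinedform}
\cE^a(f):=\cE^Y(f)+a\int(Df)^2d\mu,\ \ f\in\cD,
\end{equation}
is closable, and its closure is a regular extension of $(\cE,\cF)$.
\end{lemma}
\begin{proof}
Let $(f_n,\eta_n)$ and $(f,\eta)$ belong to $\cP$. Suppose that $\|f_n-f\|\to0$ and that $\|f_n\|_\infty$, $\cE^Y(f_n)$ and $\int\eta_n^2\,d\mu$ are bounded. For $g\in\cC_0$, the sequence $gf_n$ is bounded in $\cF^Y$ by (\ref{product}), so it converges weakly in $\cF^Y$ to $gf$. Applying (\ref{greenformula}) to $(gf_n,g\eta_n)$ and $(gf,g\eta)$, we obtain
$$
\lim_{n\to\infty}\int\eta_n\,g\beta_\rho\,d\mu=\int\eta\,g\beta_\rho\,d\mu,\ \ \rho\in\cR.
$$
By part (2) of Lemma \ref{green}, $\eta_n\to\eta$ weakly in $L^2(\mu)$.

Taking a constant sequence shows that $D$ is well defined. For a general sequence, we also have $f_n\to f$ weakly in $\cF^Y$, and the two weak convergences give condition (2) of Lemma \ref{closure} for $\cE^a$. Condition (1) holds because $D\phi(f)=\phi'(f)Df$. Finally, $\cD$ contains the span of $\cC_0$, on which $D=0$ and $\cE^a=\cE$. So the closure is a regular Dirichlet form that extends $(\cE,\cF)$.
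\end{proof}

The norms $\cE^a_1$ are equivalent, so the closures have a common domain $\cF'\subseteq\cF^Y$. The map $D$ extends to a bounded operator from $\cF'$ to $L^2(\mu)$ that vanishes on $\cF$. By continuity, (\ref{refinedform}) holds on $\cF'$, and so does (\ref{greenformula}) with $\eta=Df$. We denote by $G^a$ the resolvent of $(\cE^a,\cF')$ at $1$.

We recall three criteria from \cite[Theorems 1.5.1, 1.6.1 and 1.6.3]{FOT}, valid for any Dirichlet form.
\begin{itemize}
\item A Borel set $A$ is {\it invariant} if multiplication by $1_A$ commutes with $G$. Equivalently, $1_A\cF\subseteq\cF$ and $\cE(1_Af,1_{E\setminus A}g)=0$ for all $f,g\in\cF$. The form is {\it irreducible} if each invariant set or its complement is $m$-null.
\item The form is {\it recurrent} exactly when there are $f_n\in\cF$ with $f_n\to1$ almost everywhere and $\cE(f_n)\to0$.
\item It is {\it transient} exactly when some bounded, integrable, almost everywhere positive function $\rho_0$ satisfies
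\begin{equation}\label{transient}
(\rho_0,|f|)\le\cE(f)^{1/2}\ \mbox{ for all }f\in\cF.
\end{equation}
\end{itemize}

\begin{theorem}\label{preservation}
Let $(\cE,\cF)$ be a regular Dirichlet form with nonzero strongly local part. Then $\cR$ and $\theta$ can be chosen so that $(\cE^a,\cF')$, $a>0$, are pairwise distinct proper regular extensions with the following properties:
\begin{description}
\item[(1)] $\cF=\{f\in\cF':Df=0\}$;
\item[(2)] $G^a\to G$ strongly on $L^2(m)$ as $a\to\infty$;
\item[(3)] if $(\cE,\cF)$ is irreducible, recurrent or transient, then so is every $(\cE^a,\cF')$.
\end{description}
\end{theorem}
\begin{proof}
We begin with the choices. If the form is transient, take $\rho_0$ as in (\ref{transient}) and put
$$
w_n:=G_{1/n}\rho_0,\qquad\rho_n:=\rho_0+(1-1/n)w_n,\ \ n\ge1.
$$
Then $G\rho_n=w_n$. Moreover, $\cE(w_n)+\|w_n\|^2/n=(\rho_0,w_n)\le\cE(w_n)^{1/2}$, so $\cE(w_n)\le1$ and $\|w_n\|^2\le n$. In this case we include the $\rho_n$ in $\cR$. By (\ref{beta}), (\ref{mean}) and Fatou's lemma,
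$$
c:=\liminf_{n\to\infty}\int\beta_{\rho_n}^2\,d\mu_\theta
$$
is finite for almost every $\theta$.

In every case, (\ref{mean}) shows that $\mu_\theta\ne0$ for a set of $\theta$ of positive measure. We choose $\theta$ in this set so that Lemma \ref{green} applies and, in the transient case, $c<\infty$. Since $Dv=1$ and $\mu\ne0$, the function $v$ is not in $\cF$, and $\cE^a(v)$ is strictly increasing in $a$. The extensions are thus proper and pairwise distinct.

By Proposition \ref{refinement}, $\cF'$ is the $\cE_1^a$-orthogonal sum of $\cF$ and $\cH_{G^a-G}$. For $f$ in the second summand, $\cE_1^Y(G\rho,f)=\cE_1^a(G\rho,f)=0$, because $DG\rho=0$. So (\ref{greenformula}) represents this summand by the singular measure alone:
\begin{equation}\label{complement}
(\rho,f)=\int Df\,\beta_\rho\,d\mu,\ \ f\in\cH_{G^a-G},\ \rho\in\cR.
\end{equation}
Hence $D$ is injective on $\cH_{G^a-G}$, which proves (1).

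For $\rho\in\cR$, apply (\ref{complement}) to $f:=(G^a-G)\rho$. This gives
$$
\cE_1^a(f)=(\rho,f)\le a^{-1/2}\,\cE_1^a(f)^{1/2}\,\|\beta_\rho\|_{L^2(\mu)}.
$$
Therefore $\|(G^a-G)\rho\|\le a^{-1/2}\|\beta_\rho\|_{L^2(\mu)}$. The resolvents have norm at most $1$ and $\cR$ is dense, so (2) follows.

Let $A$ be invariant for $\cE^a$, and let $f,g\in\cF'$ be nonnegative. The functions $f_1:=1_Af$ and $g_1:=1_{E\setminus A}g$ lie in $\cF'$, and $|f_1-g_1|=f_1+g_1$. Each $\cE^b$ is a Dirichlet form, so $\cE^b(f_1+g_1)\le\cE^b(f_1-g_1)$. The affine function $b\mapsto\cE^b(f_1,g_1)$ is thus nonpositive on $(0,\infty)$. It vanishes at $b=a$, and hence everywhere. By linearity, $A$ is invariant for every $\cE^b$. Letting $b\to\infty$ and using (2), we see that $A$ is invariant for $\cE$. So irreducibility is inherited.

Recurrence is inherited because $\cE^a=\cE$ on $\cF$. In the transient case, (\ref{greenformula}) with $\rho=\rho_n$ reads
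$$
(\rho_0,f)=\cE^Y(w_n,f)+\frac1n(w_n,f)+\int Df\,\beta_{\rho_n}\,d\mu,\ \ f\in\cF'.
$$
The middle term tends to $0$. By the Cauchy--Schwarz inequality,
$$
(\rho_0,f)\le\cE^Y(f)^{1/2}+c^{1/2}\|Df\|_{L^2(\mu)}\le(1+c/a)^{1/2}\,\cE^a(f)^{1/2}.
$$
Replacing $f$ by $|f|$ gives (\ref{transient}) for $\cE^a$, with a multiple of $\rho_0$.
\end{proof}

\section{Examples}

We apply the two theorems to three classes of forms.

\subsection{Translation invariant forms}

A symmetric L\'evy process on $\bR^d$ has exponent
$$
\psi(\xi)=\frac12S\xi\cdot\xi+\int(1-\cos(\xi\cdot z))\,d\nu(z),
$$
where $S$ is a positive semi-definite matrix and $\nu$ is a symmetric L\'evy measure. Its Dirichlet form is $\cE(f)=\int\psi|\hat f|^2d\xi$, defined on all $f\in L^2(\bR^d)$ for which this integral is finite. The form is regular, with $k=0$,
$$
\cJ(f)=\frac12\int\!\!\int(f(x+z)-f(x))^2\,d\nu(z)\,dx,
$$
and $\Gamma(f)=\frac12S\nabla f\cdot\nabla f\,dx$ for $f\in C_c^\infty(\bR^d)$; see \cite[Example 1.4.1]{FOT}.

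\begin{prop}
The Dirichlet form of a symmetric L\'evy process on $\bR^d$ has a proper regular extension if and only if $S\ne0$.
\end{prop}
\begin{proof}
If $S\ne0$, then $\Gamma\ne0$, and Theorem \ref{existence} gives a proper regular extension. If $S=0$, then $\int\psi|\hat f|^2d\xi=\cJ(f)$ for all $f\in L^2(\bR^d)$ by Plancherel's theorem. So condition (3) of that theorem holds.
\end{proof}

The matrix $S$ may be degenerate here, and $\nu$ is arbitrary. The answer differs from the one for subspaces. For $1\le\alpha<2$, the symmetric $\alpha$-stable process on the line has proper regular subspaces \cite{QYZ}, but it has no proper regular extension.

\subsection{Diffusions}

A regular form is strongly local exactly when $J=0$ and $k=0$. By (F5), this property passes to its regular extensions. Corollary \ref{maximal} and Theorem \ref{preservation} therefore give the following.

\begin{coro}
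Every nonzero, irreducible, strongly local regular Dirichlet form has a continuum of irreducible, strongly local proper regular extensions. It has no maximal regular extension.
\end{coro}

This covers Brownian motion on a connected Riemannian manifold of positive dimension. For smooth $u$, the coarea formula identifies $\gamma_t$, for almost every $t$, with $\frac12|\nabla u|$ times the surface measure of $\{u=t\}$. The extension thus puts extra resistance on a Cantor family of hypersurfaces. The corollary applies equally to Brownian motion on the Sierpi\'nski gasket \cite{Kigami} and on the Sierpi\'nski carpet \cite{BB}, where there is neither a scale function nor a product structure.

\subsection{Jump forms on totally disconnected spaces}

Both alternatives of Theorem \ref{existence} occur among forms with $\Gamma=0$.

\begin{prop}\label{countable}
If $E$ is countable, then no regular Dirichlet form on $L^2(m)$ has a proper regular extension.
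\end{prop}
\begin{proof}
Let $u\in\cC_J$. Its range is countable and $\Sigma$ is a null set, so $Y_\theta$ is empty for almost every $\theta$. For such $\theta$, the function $v_\theta$ is locally constant with compact support, and hence lies in $\cC$ by (F1). Lemma \ref{averaging} gives $u\in\cF$, and Theorem \ref{existence} applies.
\end{proof}

Now let $E\subseteq\bR$ be a compact set of Lebesgue measure zero with at least two points. Let $I$ be its convex hull and $(a_j,b_j)$ the components of $I\setminus E$. The trace on $E$ of reflecting Brownian motion on $I$ is the regular form
$$
\cF=\{f|_E:f\in H^1(I)\},\qquad\cE(f)=\frac12\sum_j\frac{(f(b_j)-f(a_j))^2}{b_j-a_j}.
$$
Extensions of Brownian traces were considered in \cite{LY2}. Our criterion shows that this form has a proper regular extension exactly when $E$ is uncountable. One direction is Proposition \ref{countable}. For the other, an uncountable compact set carries a probability measure without atoms. Its distribution function $u$ satisfies $u(a_j)=u(b_j)$, so $u|_E\in\cC_J$. But $u|_E\notin\cF$, since its extension that is affine on the gaps is $u$ itself, which is not absolutely continuous.

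\section{Conclusion}

Whether a regular symmetric Dirichlet form has a proper regular extension is decided by comparing its domain with the compactly supported continuous functions of finite jump energy. When an extension exists, one can be obtained by changing the form only across a compact negligible set. When the strongly local part is nonzero, a singular measure on such a set gives extensions that also keep irreducibility, recurrence and transience. Two matters are not settled here. We have not described all regular extensions of a given form, which is part of the second question in \cite{QYZ}. We also do not know whether an irreducible form with $\Gamma=0$ that has a proper regular extension must have an irreducible one.

\begin{thebibliography}{99}

\bibitem{Aronszajn} N. Aronszajn, Theory of reproducing kernels, {\it Trans. Amer. Math. Soc.} {\bf 68} (1950), 337--404.

\bibitem{BB} M. T. Barlow and R. F. Bass, The construction of Brownian motion on the Sierpinski carpet, {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 25} (1989), 225--257.

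\bibitem{BH} N. Bouleau and F. Hirsch, {\it Dirichlet Forms and Analysis on Wiener Space}, de Gruyter, Berlin, 1991.

\bibitem{CF} Z.-Q. Chen and M. Fukushima, {\it Symmetric Markov Processes, Time Change, and Boundary Theory}, Princeton University Press, Princeton, 2012.

\bibitem{FFY} X. Fang, M. Fukushima and J. Ying, On regular Dirichlet subspaces of $H^1(I)$ and associated linear diffusions, {\it Osaka J. Math.} {\bf 42} (2005), 27--41.

\bibitem{FHY} X. Fang, P. He and J. Ying, Dirichlet forms associated with linear diffusions, {\it Chin. Ann. Math. Ser. B} {\bf 31} (2010), 507--518.

\bibitem{FOT} M. Fukushima, Y. Oshima and M. Takeda, {\it Dirichlet Forms and Symmetric Markov Processes}, second edition, de Gruyter, Berlin, 2011.

\bibitem{Kigami} J. Kigami, {\it Analysis on Fractals}, Cambridge University Press, Cambridge, 2001.

\bibitem{LSY} L. Li, W. Sun and J. Ying, Effective intervals and regular Dirichlet subspaces, arXiv:1805.09499.

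\bibitem{LY1} L. Li and J. Ying, Regular subspaces of Dirichlet forms, in {\it Festschrift Masatoshi Fukushima}, World Scientific, 2015, 397--420; arXiv:1504.05288.

\bibitem{LY2} L. Li and J. Ying, Regular Dirichlet extensions of one-dimensional Brownian motion, arXiv:1606.00630.

\bibitem{QYZ} D. Qian, J. Ying and Y. Zheng, Regular subspaces of symmetric stable processes, arXiv:2207.09166.

\bibitem{XZZ} Y. Xu, H. Zhang and Q. Zhang, Refinement of operator-valued reproducing kernels, arXiv:1102.1324.

\end{thebibliography}

\end{document}
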